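# Minimum Storage for Dynamic Resource Allocation with Concave Costs of Shortfalls

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server divides a random supply among $m$ users with local buffers, and each user pays a concave function of its long-term average shortfall. The least achievable cost is known, but the known near-optimal policy keeps an unbounded amount of resource in the buffers. We ask how much stored resource is needed to come within $\epsilon$ of the least cost. As $\epsilon\to0$ with $m\epsilon\to\infty$, the answer is $(1+o(1))\,\sigma^2\Lambda/(2\epsilon)$ per user. Here $\sigma^2$ is the variance of the supply per user, and $\Lambda$ is the value of a variational problem that involves the curvature of the costs. For identical users with unit mean consumption and cost $V$, under a shape condition that all concave power costs satisfy,
$$\Lambda=\Big(\int_0^1\sqrt{(1-p)\,|V''(p)|}\,dp\Big)^2 .$$
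Concave costs thus follow a different law from the logarithmic and square-root laws known for convex costs. The lower bound applies to policies that observe every buffer. It is attained by a policy that interrupts a vanishing fraction of the users, in tiers.

**Index Terms**—Optimization, Queueing systems, Smart grid, Stochastic systems

## I. Introduction

Storage lets a system with a fluctuating supply behave as if the supply were constant. For this reason, many dynamic allocation problems reduce to static problems about average rates. Such a reduction does not say how much resource must sit in storage to realize the static solution.

We study this question in the model of Bhimaraju, Chatterjee, and Varshney [1], which extends [2]. There, a user's dissatisfaction is a *concave* function of its average shortfall. The algorithm LinAlloc of [1] comes within $\mathcal O(1/m)$ of the optimal cost by giving all but one of the users either nothing or exactly their mean consumption. The buffer of a fully served user is then a reflected random walk with no drift, so its mean occupancy tends to infinity. This matters in the applications that motivate the model.

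**Energy grids.** Weather affects the supply of all users at once, so its fluctuations do not average out in a large population. Occupancy is the energy held in batteries.

**Streaming and logistics.** Occupancy is content fetched ahead of playback, or inventory held at distribution centers.

Concavity makes it expensive to regulate the buffers. To keep the occupancy near $h$, the server must vary the load it serves by an amount of order $1/h$. The users who absorb these variations are served only part of the time, which is where a concave cost lies above its chord. The loss is therefore of first order in the variation.

### A. Contributions

We determine the optimal tradeoff between cost and mean occupancy, including its leading constant, for heterogeneous users with random consumption. First, we prove a lower bound that is uniform in the number of users. It shows that the $\mathcal O(1/m)$ accuracy of [1] requires $\Omega(m)$ stored units *per user*. Next, we show that fixed-share policies, the kind used in [1], do polynomially worse for power costs. Finally, we give a policy that matches the lower bound.

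Sec. II describes the model and related work. Sec. III states the main result. Sec. IV proves the lower bounds, and Sec. V presents the policy. Sec. VI lists open questions.

## II. System Model

We use the dynamics of [1]. In slot $t$, the server has $c(t)$ units and gives $S_i(t)\ge0$ to user $i$, where $\sum_iS_i(t)\le c(t)$. The user wants to consume $F_i(t)$. Its buffer starts empty and has unlimited capacity. The buffer and the shortfall obey
$$Q_i(t+1)=\big(Q_i(t)+S_i(t)-F_i(t)\big)^+,\qquad \kappa_i(t)=\big(F_i(t)-Q_i(t)-S_i(t)\big)^+ .$$
We write $\bar\kappa_i$ for the long-term average of $\kappa_i(t)$, and $Z(t)=\frac1m\sum_iQ_i(t)$.

### A. Assumptions

The supply is $c(t)=mC(t)$. The $C(t)$ are i.i.d. in $[C_{\min},C_{\max}]$, where $C_{\min}>0$, with mean $\bar C$ and variance $\sigma^2>0$. Put $\xi(t)=C(t)-\bar C$. The consumptions $F_i(t)\in[0,F_{\max}]$ are i.i.d. over time with mean $f_i>0$. They are independent across users and of the supply, and they may be deterministic.

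Each user belongs to one of finitely many classes, which fixes its consumption law and its cost. A quantity indexed by a user $i$ is that of its class. The cost $V_j$ of class $j$ is concave and increasing, with $V_j(0)=0$. We assume that, for some $\alpha\in(0,1]$ and $K_V$,
$$V_j(f_ju)\le K_Vf_ju^\alpha\qquad(0\le u\le1).\tag{1}$$

Let $r_j=V_j(f_j)/f_j$. LinAlloc serves users in decreasing order of this ratio until the supply runs out. The fraction of users in class $j$ tends to $\pi_j>0$, and we assume that for some $\lambda$,
$$\sum_{j:\,r_j>\lambda}\pi_jf_j<\bar C<\sum_{j:\,r_j\ge\lambda}\pi_jf_j .\tag{2}$$
This holds for all but finitely many values of $\bar C$ below the mean demand. We consider only those $m$ for which (2) also holds with the actual class fractions. Classes with $r_j=\lambda$ are called *marginal*. We assume that no marginal class has a cost that is linear on $[0,f_j]$.

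A policy may be randomized, and may use all supplies and consumptions up to and including slot $t$. Following [1], we require each $S_i(t)$ to have a long-term average $s_i$, which we take to be almost surely constant. Then $\bar\kappa_i=(f_i-s_i)^+$ [1, Claim 1].

The letter $K$ denotes constants that may change from line to line. They never depend on $m$, on $\epsilon$, or on the scale $h$ introduced in Sec. V.

### B. Objective

The cost and the mean occupancy of a policy $\pi$ are
$$V^\pi=\frac1m\sum_{i=1}^mV_i(\bar\kappa_i),\qquad \bar Q^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Z(t).$$
By [1, Theorem 1], the least cost $\bar V$ is the minimum of $\frac1m\sum_iV_i((f_i-s_i)^+)$ over $s_i\ge0$ with $\sum_is_i\le m\bar C$. We wish to find
$$Q^*_m(\epsilon)=\inf\{\bar Q^\pi:V^\pi\le\bar V+\epsilon\}.$$

*Remark 1.* The closest earlier work is on tradeoffs between cost and backlog. For strictly convex per-slot costs, Berry and Gallager [3] proved that backlog $\Omega(\epsilon^{-1/2})$ is necessary. Neely [4] extended this to many users and matched it up to a logarithm. For concave *utilities* of average rates, which are the convex counterpart of our objective, backlog $\mathcal O(\log(1/\epsilon))$ suffices [5]. The possible orders for a single controlled queue are studied in [6], [7]. In [7], for example, static control with a linear reward needs order $1/\epsilon$, and feedback lowers this to $\log(1/\epsilon)$. Onyeze et al. [8] find a similar exponential gain from feedback for a finite store. In our problem the order $1/\epsilon$ survives unrestricted feedback, and we also find the constant. The question differs from the finite-capacity question raised in [1], since we keep that paper's unlimited buffers and measure what they hold.

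## III. Reduction to a Variational Problem

We first measure costs relative to the linear program that LinAlloc solves. Its value is
$$V^{\rm LP}=\frac1m\sum_if_i\min(r_i,\lambda)-\lambda\bar C .$$
For $u\in[0,1]$, define
$$\delta_j(u)=\frac{V_j(f_ju)}{f_j}+\lambda(1-u)-\min(r_j,\lambda),\qquad \delta(u)=\min_j\delta_j(u).$$
Each $\delta_j$ is continuous and concave, with $\delta_j(0)=(\lambda-r_j)^+$ and $\delta_j(1)=(r_j-\lambda)^+$. Hence $\delta_j\ge0$. For a marginal class, $\delta_j$ is the height of the normalized cost above its chord.

For any $u_1,\dots,u_m\in[0,1]$, direct substitution gives
$$\frac1m\sum_iV_i(f_iu_i)-V^{\rm LP}=\frac1m\sum_if_i\delta_i(u_i)+\lambda w,\qquad w=\bar C-\frac1m\sum_if_i(1-u_i).\tag{3}$$
Every feasible allocation has $w\ge0$. The allocation of LinAlloc has $w=0$, and $\delta_i(u_i)=0$ for all users but at most one. Therefore
$$V^{\rm LP}\le\bar V\le V^{\rm LP}+K/m.\tag{4}$$

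The function $\delta$ is concave and vanishes at $0$ and $1$. Also $\delta(1/2)>0$, because otherwise some $\delta_j$ would vanish identically, and that class would be marginal with a linear cost. Concavity, and comparison with a marginal class, give
$$2\delta(\tfrac12)\min(u,1-u)\le\delta(u)\le\min\{K_Vu^\alpha,\ \lambda(1-u)\}.\tag{5}$$
Let $\mu=-\delta''$, a nonnegative measure on $(0,1)$. Let $G(u,p)=\min(u,p)-up$ be the Green function of the interval. Then
$$\delta(u)=\int G(u,p)\,\mu(dp),\qquad\int p\,\mu(dp)\le\lambda.\tag{6}$$
To get the inequality, divide the identity by $1-u$, let $u\to1$, and use (5) and Fatou's lemma.

Let $\mathcal I$ be the set of positive concave functions on $(0,1)$. For $0\le a<1$, define
$$\Lambda_a=\inf_{I\in\mathcal I}\ \int I\,d\mu\cdot\int_a^1\frac{1-p}{I(p)}\,dp,\qquad\Lambda=\Lambda_0 .\tag{7}$$

**Theorem 1.** *As $\epsilon\to0$ and $m\epsilon\to\infty$,*
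$$\epsilon\,Q_m^*(\epsilon)\longrightarrow\frac{\sigma^2\Lambda}{2}.$$

The proof is completed at the end of Sec. V. The following claim collects the properties of $\Lambda$ that we need.

**Claim 1.** *We have $0<\Lambda<\infty$, the infimum defining $\Lambda$ is attained, and $\Lambda_a\to\Lambda$ as $a\to0$. If $\mu$ has a positive density $|\delta''|$ and $\sqrt{(1-p)/|\delta''(p)|}$ is concave, then*
$$\Lambda=\Big(\int_0^1\sqrt{(1-p)\,|\delta''(p)|}\,dp\Big)^2.\tag{8}$$

*Proof.* See Appendix A. ∎

*Remark 2.* Take identical users with $f=1$, so that $\delta''=V''$. For $V(x)=x^\alpha$ with $\alpha<1$, the function $p^{1-\alpha/2}(1-p)^{1/2}$ is concave. So (8) gives
$$\Lambda=\alpha(1-\alpha)\,\mathrm B(\alpha/2,\,3/2)^2,$$
where $\mathrm B$ is the beta function. For $V(x)=\sqrt x$, the required occupancy is about $1.53\,\sigma^2/\epsilon$. In general, the consumption laws enter the constant only through their means.

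## IV. Lower Bound on the Occupancy

**Theorem 2.** *Every policy with $V^\pi\le V^{\rm LP}+\epsilon$ satisfies*
$$\epsilon\,\bar Q^\pi\ge\frac{\sigma^2\Lambda}{2}-o(1)\qquad(\epsilon\to0),$$
*where the error term does not depend on $m$ or on the policy.*

Fix such a policy. We may assume $\bar Q^\pi<\infty$. Put $u_i=\bar\kappa_i/f_i$, and let $W(t)=C(t)-\frac1m\sum_iS_i(t)\ge0$ be the unused supply. Then $Z(t+1)=Z(t)+\Delta(t)$, where
$$\Delta=C-W-\frac1m\sum_i(F_i-\kappa_i),\qquad|\Delta|\le K_0:=C_{\max}+F_{\max}.$$

Evaluate $(Z,C,W,\{F_i\},\{\kappa_i\})$ at a uniformly random time in $\{1,\dots,T\}$. These laws are tight because $\bar Q^\pi<\infty$. Take a subsequential limit as $T\to\infty$, and denote it by the same letters. It has the following properties.

- The vector $(C,\{F_i\})$ has its one-slot law and is independent of $Z$.
- We have $0\le\kappa_i\le F_i$, $\mathbb E\kappa_i=f_iu_i$, and $\mathbb EZ\le\bar Q^\pi$.
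- The variables $Z+\Delta$ and $Z$ have the same law, since a shift by one slot changes the averaged law by at most $1/T$ in total variation.

In particular $\mathbb E\Delta=0$, so $\mathbb EW$ equals the quantity $w$ in (3).

The main step is the next claim. It says that a small cost limits both the drift the server can apply and the noise it can cancel.

**Claim 2.** *The concave function $I(p)=wp+\frac1m\sum_if_iG(u_i,p)$ satisfies $\int I\,d\mu\le\epsilon$. For every measurable $\chi$ with values in $[0,1]$,*
$$\mathbb E[\chi(Z)\Delta]\le I\big(\mathbb E\chi(Z)\big).\tag{9}$$
*Moreover, there is a function $e$ with values in $[0,1]$ such that*
$$\mathbb E[\Delta^2\mid Z]\ge\sigma^2(1-e(Z)),\qquad\mathbb Ee(Z)\le K_1\epsilon,\tag{10}$$
*where $K_1$ does not depend on $m$, $\epsilon$, or the policy.*

*Proof.* By (6) and (3),
$$\int I\,d\mu\le\lambda w+\frac1m\sum_if_i\delta(u_i)\le\epsilon .$$

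Write $\chi=\chi(Z)$ and $p=\mathbb E\chi$. Independence and $\mathbb E\Delta=0$ give
$$\mathbb E[\chi\Delta]=-\operatorname{Cov}(\chi,W)+\frac1m\sum_i\operatorname{Cov}(\chi,\kappa_i).$$
The first term is at most $wp$. Also $\mathbb E[\chi\kappa_i]\le\min(\mathbb E\kappa_i,\mathbb E[\chi F_i])=f_i\min(u_i,p)$. This gives the Fréchet–Hoeffding type bound $\operatorname{Cov}(\chi,\kappa_i)\le f_iG(u_i,p)$, and (9) follows.

Let $\mathcal N=\{i:u_i\le1/2\}$, and write
$$\Delta=C-\frac1m\sum_{i\in\mathcal N}F_i+R,\qquad R=-W+\frac1m\sum_{i\in\mathcal N}\kappa_i-\frac1m\sum_{i\notin\mathcal N}(F_i-\kappa_i).$$
By (5) and (3),
$$\mathbb E|R|\le w+\frac1m\sum_if_i\min(u_i,1-u_i)\le K\epsilon .$$
Now $\Delta^2\ge2\xi\Delta-\xi^2$ and $\mathbb E[\xi\Delta\mid Z]=\sigma^2+\mathbb E[\xi R\mid Z]$. So (10) holds with $e(Z)=\min\{1,\,2C_{\max}\sigma^{-2}\,\mathbb E[|R|\mid Z]\}$. ∎

*Proof of Theorem 2.* We turn Claim 2 into an upper bound on the density of a smoothed version of $Z$. Let $\zeta$ be independent of everything else, with density $k(x)=\frac{\sqrt\epsilon}{2}\exp(-\sqrt\epsilon\,|x|)$ and distribution function $\Phi$. Let $P$ and $\rho>0$ be the distribution function and the density of $Z+\zeta$.

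Fix $z$ and put $g(x)=\mathbb E(z-x-\zeta)^+$. Then $g'(x)=-\Phi(z-x)$ and $g''(x)=k(z-x)$. A shift by at most $K_0$ changes $k$ by a factor of at most $\exp(K_0\sqrt\epsilon)$. Taylor's theorem therefore gives
$$0=\mathbb E[g(Z+\Delta)-g(Z)]\ge-\mathbb E[\Phi(z-Z)\Delta]+\tfrac12\exp(-K_0\sqrt\epsilon)\,\mathbb E[k(z-Z)\Delta^2].$$
Let $v=\frac{\sigma^2}{2}\exp(-K_0\sqrt\epsilon)$. By (9) and (10),
$$I(P(z))\ge v\,\rho(z)\,(1-\tilde e(z)),\qquad\tilde e(z)=\frac{\mathbb E[k(z-Z)e(Z)]}{\rho(z)}.\tag{11}$$
Here $0\le\tilde e\le1$ and $\int\tilde e\rho\,dz\le K_1\epsilon$. For small $\epsilon$, (11) shows that $I$ is not identically zero, so $I\in\mathcal I$.

Let $z_0=-\epsilon^{-1/2}\log(1/\epsilon)$. Since $Z\ge0$, we have $P(z_0)\le\epsilon$. Then
$$\begin{aligned}\bar Q^\pi+\frac{1+\log(1/\epsilon)}{\sqrt\epsilon}&\ge\mathbb E(Z+\zeta-z_0)^+=\int_{z_0}^\infty(1-P)\,dz\\&\ge v\int_{z_0}^\infty\frac{1-P}{I(P)}\,(1-\tilde e)\,\rho\,dz\ \ge\ v\int_{(1+K_1)\epsilon}^1\frac{1-p}{I(p)}\,dp .\end{aligned}$$
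For the last step, substitute $p=P(z)$. The function $(1-p)/I(p)$ is nonincreasing, because $I$ is concave and positive. The factor $1-\tilde e$ removes mass at most $K_1\epsilon$, and the integral is smallest when that mass is removed at the left end.

Multiplying by $\epsilon\ge\int I\,d\mu$ gives
$$\epsilon\,\bar Q^\pi\ge v\,\Lambda_{(1+K_1)\epsilon}-\sqrt\epsilon\,\big(1+\log(1/\epsilon)\big).$$
Claim 1 completes the proof. ∎

*Remark 3.* By (4) and Theorem 2, for each fixed $M$, every policy with $V^\pi\le\bar V+M/m$ has $\bar Q^\pi=\Omega(m)$. Theorem 1 shows that $\mathcal O(m)$ suffices when $M$ is a large enough constant.

One might hope to reach the bound by slightly lowering the shares in LinAlloc. The next claim rules this out.

**Claim 3.** *Suppose all users have $f=1$ and $V(x)=x^\alpha$, with $\alpha<1$. Any policy of the form $S_i(t)=s_iC(t)/\bar C$ with $V^\pi\le V^{\rm LP}+\epsilon$ has $\bar Q^\pi=\Omega(\epsilon^{-1/\alpha})$.*

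*Proof.* If some $s_i\ge1$, that buffer is a reflected random walk with nonnegative drift and positive variance, so $\bar Q^\pi=\infty$. Otherwise $u_i=1-s_i>0$ for all $i$. Following Kingman [9], square the identity $Q_i(t+1)-\kappa_i(t)=Q_i(t)+S_i(t)-F_i(t)$ in steady state. This gives
$$2u_i\,\mathbb EQ_i=\mathbb E(S_i-F_i)^2-\mathbb E\kappa_i^2\ge s_i^2\sigma^2/\bar C^2-F_{\max}u_i .$$
By (3) and (5), for small $\epsilon$ at least $m\bar C/2$ users have $u_i\le1/2$. For these users, $\delta(u_i)=u_i^\alpha-u_i\ge(1-2^{\alpha-1})u_i^\alpha$. By (3) and Markov's inequality, at least half of them have $u_i\le(K\epsilon)^{1/\alpha}$. Each of those has $\mathbb EQ_i=\Omega(\epsilon^{-1/\alpha})$. ∎

## V. Tiered Algorithm

The policy has a scale $h$, which is its target occupancy. A *core* of users holds a common reserve $X(t)$. A few other users are placed in *tiers*, and each tier is interrupted while the reserve is below its threshold. Everyone else is unserved. The *load* of a set of users is the sum of $f_i/m$ over the set.

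Three ingredients have precedents. Tiers of different reliability are the priority service of Chao and Wilson [10]. Encoding a log-concave law by a concave function of its quantile level follows Bobkov [11]. The rule that regulates each user's private noise is the two-sided drift rule of [4], [5].

**Design.** Take a minimizer $I$ for $\Lambda$, scaled so that
$$\frac{\sigma^2}{2}\int_0^1\frac{1-p}{I(p)}\,dp=1,\qquad\int I\,d\mu=\frac{\sigma^2\Lambda}{2}.$$
Fix $\omega\in(0,1/2)$, and put $p_0=\omega^{2/\alpha}$, $q=4/\alpha$, and $\Gamma=3(q+2)\sigma^2$.

Choose nodes $p_0<p_1<\dots<p_n<1$. Let $J$ be the piecewise linear function that equals $I$ at the nodes and vanishes at $0$ and $1$. It is concave, and $J\le I$. We choose the nodes so that
$$\frac{\sigma^2}{2}\int_{p_0}^1\frac{1-p}{J(p)}\,dp\le1+\omega.\tag{12}$$
This is possible because the integral over $[p_n,1]$ equals $(1-p_n)^2/I(p_n)$, which tends to $0$ as $p_n\to1$, and because $J\to I$ uniformly on $[p_0,p_n]$ as the nodes are refined.

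Let $\gamma_k\ge0$ be the drop in the slope of $J$ at $p_k$. Then $J=\sum_k\gamma_kG(p_k,\cdot)$, and (6) gives
$$\sum_{k=0}^n\gamma_k\delta(p_k)=\int J\,d\mu\le\frac{\sigma^2\Lambda}{2}.\tag{13}$$

**Tiers and core.** Put
$$x_k=\omega+\frac{\sigma^2}{2}\int_{p_0}^{p_k}\frac{dp}{J(p)},\qquad y_\ell=\omega2^{-\ell},\qquad N=\lfloor\log_2\sqrt h\rfloor .$$
We form the following disjoint tiers.

- *Main tier* $k$, for $0\le k\le n$, has load $\gamma_k/h$ and threshold $hx_k$. Its users come from a class $j(k)$ with $\delta_{j(k)}(p_k)=\delta(p_k)$.
- *Guard tier* $\ell$, for $0\le\ell\le N$, has load $\Gamma/(hy_\ell)$ and threshold $hy_\ell$. Its users come from a marginal class. These tiers keep the reserve from running out.

Loads are rounded up to whole users, which changes each by a factor $1+\mathcal O(h/m)$. Let $\varphi(x)$ be the total load of the tiers whose threshold exceeds $x$. The load of all tiers together is $\varphi(0)=\mathcal O(h^{-1/2})$. Define
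$$\eta=h^{-3/4},\qquad d=\frac1h\sum_k\gamma_kp_k,\qquad b(x)=(1-\eta)\varphi(x)-d .$$

The core contains all remaining users with $r_i>\lambda$, and enough remaining marginal users that its load $\theta$ satisfies
$$h^{-9/8}\le w_0:=\bar C+d-\theta-\varphi(0)\le h^{-9/8}+F_{\max}/m.\tag{14}$$
By (2), these choices are possible when $h$ and $m/h$ are large. We call core and tier users *active*.

---
**Algorithm 1** TierAlloc

Initialize $X=0$, and $Y_i=0$ for each active user. In each slot $t$:

1. For each active user, set $a_i=\eta$ if $Y_i<h^{7/8}$, and $a_i=-\eta$ otherwise. If $F_i$ is deterministic, set $a_i=0$ instead.
2. Let $\bar a=\frac1m\sum_{i\text{ active}}f_ia_i$. If $\bar a>h^{-9/8}$, serve nobody. Otherwise allocate
$$S_i(t)=\begin{cases}f_i\big(1+a_i+(\xi(t)+b(X))/\theta\big)&i\text{ in the core},\\ f_i\big(1+a_i-(1-\eta)\mathbf 1\{X<\text{threshold of }i\}\big)&i\text{ in a tier},\\0&\text{otherwise.}\end{cases}$$
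3. In either case, update $X\leftarrow(X+\xi(t)+b(X))^+$ and $Y_i\leftarrow(Y_i+(1+a_i)f_i-F_i(t))^+$.
---

Each user can compute $Y_i$ locally and report $a_i$ with one bit. With deterministic consumption, no feedback is needed.

**Theorem 3.** *Fix $\omega$ and the nodes, and let $h\to\infty$ with $m/h\to\infty$. Then TierAlloc is eventually a valid policy $\pi$, and*
$$\limsup\frac{\bar Q^\pi}{h}\le\omega+\frac{1+\omega}{1-\omega},\qquad\limsup h\,(V^\pi-V^{\rm LP})\le\frac{\sigma^2\Lambda}{2(1-\omega)}+2\Gamma K_V\omega .$$

From here on, $h$ and $m/h$ are large, and $K$ may depend on $\omega$ and the nodes.

The processes $X$ and $\{Y_i\}$ are independent Markov chains, and $Y_i\equiv0$ when $F_i$ is deterministic. Each of the other chains has bounded increments and a constant negative drift outside a bounded set. Also, for some $c>0$, it moves from any $x$ into $[0,(x-c)^+]$ with probability at least $c$. By the Foster–Lyapunov criterion with an exponential test function [12], the state $0$ is an aperiodic positive recurrent atom, and the stationary law has all moments. By independence, the all-zero state is such an atom for the joint chain.

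So all long-term averages of these processes exist, almost surely and in mean, and equal stationary expectations. Below, $X$, $Y_i$, and $\bar a$ have their stationary laws. The *loss* of a chain is the mean amount added per slot by the operation $(\cdot)^+$.

We need two claims about these laws before proving Theorem 3.

**Claim 4.** *We have $\mathbb EY_i=\mathcal O(h^{7/8})$. The loss of $Y_i$ and the probability $\Pr(\bar a>h^{-9/8})$ decay faster than any power of $h$.*

**Claim 5.** *We have $\Pr(X<hy)\le Ky^{q+2}$ for $y\ge y_N$. Further, $X/h$ converges in law, together with its mean, to a law with a continuous distribution function $H$ that satisfies*
$$H(x_k)\le p_k,\qquad1-H(x_k)\le\frac{1-p_k}{1-\omega},\qquad H(y_\ell)\le p_02^{-q\ell}.\tag{15}$$
*The mean of $H$ is at most $\omega+(1+\omega)/(1-\omega)$.*

These claims are proved in Appendices B and C.

*Proof of Theorem 3.* We first check feasibility. Tier allocations are nonnegative because $a_i\ge-\eta$. Since $\theta\to\bar C$ and $\sup|b|\to0$, core allocations are at least $f_i(C_{\min}/\bar C-o(1))>0$. In a slot with service, (14) gives
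$$\frac1m\sum_iS_i(t)=\theta+\varphi(0)+\bar a+\xi(t)-d=C(t)+\bar a-w_0\le C(t).$$

Next we compare the real buffers with $X$ and $Y_i$. Consider a recursion $Q\leftarrow(Q+D(t))^+$ started at zero. After $T$ slots, its level and its cumulative shortfall are
$$\max_{0\le s\le T}\sum_{t=s+1}^TD(t)\qquad\text{and}\qquad\max_{0\le s\le T}\Big(-\sum_{t=1}^sD(t)\Big).$$
Both are subadditive and positively homogeneous in the sequence $D$.

For an active user, $S_i-F_i$ is a sum of three sequences. The first is the input of $Y_i$. The second, present only in the core, is $f_i/\theta$ times the input of $X$. The third is nonpositive, and accounts for interruptions and for slots without service. Hence $Q_i\le Y_i+f_iX/\theta$ in the core, and $Q_i\le Y_i$ in the tiers. Summing over users gives
$$\bar Q^\pi\le\mathbb EX+\mathcal O(h^{7/8}),$$
and Claim 5 yields the bound on occupancy.

The chain $X$ incurs loss only when it is below a constant level, and $hy_N\to\infty$. Its loss is therefore at most $K\Pr(X<hy_N)=\mathcal O(h^{-(q+2)/2})$. The same decomposition and Claim 4 now give
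$$\bar\kappa_i\le f_i\hat u_i+\mathcal O(h^{-2/\alpha}).$$
Here $\hat u_i$ is $0$ in the core, $\Pr(X<\text{threshold of }i)$ in a tier, and $1$ for unserved users. Each $V_i$ is increasing and subadditive, so (1) gives $V_i(\bar\kappa_i)\le V_i(f_i\hat u_i)+\mathcal O(h^{-2})$.

Apply (3) to $\{\hat u_i\}$. Core users have $r_i\ge\lambda$ and unserved users have $r_i\le\lambda$, so $\delta_i(\hat u_i)=0$ for both. By stationarity, $\mathbb Eb(X)$ is minus the loss of $X$. Hence $\mathbb E\varphi(X)\le d/(1-\eta)$, and
$$w=w_0-d+\mathbb E\varphi(X)\le w_0+\frac{\eta d}{1-\eta}=o(1/h).$$
Only the tiers remain, and we obtain
$$h(V^\pi-V^{\rm LP})\le(1+o(1))\Big[\sum_{k=0}^n\gamma_k\,\delta_{j(k)}\big(\Pr(X<hx_k)\big)+\sum_{\ell=0}^N\frac{\Gamma K_V}{y_\ell}\Pr(X<hy_\ell)^\alpha\Big]+o(1).$$

The first sum tends to $\sum_k\gamma_k\delta_{j(k)}(H(x_k))$. The ratio $\delta_j(u)/(1-u)$ is nondecreasing, because $\delta_j$ is concave and nonnegative. So (15) gives $\delta_{j(k)}(H(x_k))\le\delta(p_k)/(1-\omega)$. By (13), the limit is at most $\sigma^2\Lambda/(2(1-\omega))$.

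By Claim 5, the terms of the second sum are at most $Ky_\ell^3$. Dominated convergence and (15) bound its limit by
$$\frac{\Gamma K_Vp_0^\alpha}{\omega}\sum_{\ell\ge0}2^{-3\ell}\le2\Gamma K_V\omega.\qquad∎$$

*Proof of Theorem 1.* By (4), a policy with $V^\pi\le\bar V+\epsilon$ has $V^\pi\le V^{\rm LP}+\epsilon+K/m$. Since $K/m=o(\epsilon)$, Theorem 2 gives $\liminf\epsilon Q_m^*(\epsilon)\ge\sigma^2\Lambda/2$.

For the other direction, run TierAlloc with
$$h=\frac1\epsilon\Big(\frac{\sigma^2\Lambda}{2(1-\omega)}+3\Gamma K_V\omega\Big).$$
Then $h\to\infty$ and $m/h\to\infty$. By Theorem 3, eventually $V^\pi\le V^{\rm LP}+\epsilon\le\bar V+\epsilon$. The occupancy bound of Theorem 3, followed by $\omega\to0$, gives $\limsup\epsilon Q_m^*(\epsilon)\le\sigma^2\Lambda/2$. ∎

*Remark 4.* The ranking that decides who is served does not decide who is interrupted. Take two classes with $f=1$: a marginal one with cost $\sqrt x$, and one with cost $2x$. LinAlloc ranks the second class higher and serves it fully. However, $\delta(u)=\min(u,\sqrt u-u)$, so every main tier with $p_k<1/4$ is drawn from that higher-ranked class.

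## VI. Conclusion & Future Work

With concave costs of shortfalls and many users, the least product of the cost gap and the mean occupancy tends to $\sigma^2\Lambda/2$. One concave function drives both bounds. In the lower bound it limits the density of the stored resource, and in the algorithm its curvature sets the sizes of the tiers.

Three questions remain. (i) What is the exact tradeoff when $m\epsilon$ stays bounded, so that a tier contains only a few users? (ii) For a Markov-modulated supply, does Theorem 1 hold with the asymptotic variance in place of $\sigma^2$? (iii) How much can forecasts of the supply lower the constant?

## Appendix A: Proof of Claim 1

The product in (7) is unchanged when $I$ is scaled, so we may normalize $I(1/2)=1$. Concavity then gives
$$4G(\tfrac12,p)=2\min(p,1-p)\le I(p)\le2 .$$
For $a=0$, the two factors in (7) are therefore at least $4\delta(1/2)$ and $1/4$. Hence $\Lambda\ge\delta(1/2)>0$.

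For $p\le1/4$ and $u\in[p,2p]$, we have $G(p,u)\ge p/2$. So (5) and (6) give $\mu([p,2p])\le2K_Vp^{\alpha-1}$. They also give $\mu([1/4,1))\le4\lambda$. Summing over dyadic intervals shows that both factors are finite for $I(p)=p^{1-\alpha/2}$. Hence $\Lambda<\infty$.

Clearly $\Lambda_a\le\Lambda$. Let $a_n\to0$, and take normalized functions $I_n$ within $1/n$ of the infimum $\Lambda_{a_n}$. They are concave and obey the bounds above, so every subsequence has a further subsequence that converges pointwise to some $I\in\mathcal I$. Along it, Fatou's lemma applied to each factor gives
$$\Lambda\le\int I\,d\mu\cdot\int_0^1\frac{1-p}{I(p)}\,dp\le\liminf\Lambda_{a_n}\le\Lambda .$$
This proves both the convergence and the existence of a minimizer.

Finally, the Cauchy–Schwarz inequality shows that $\Lambda$ is at least the right side of (8). Equality holds for $I=\sqrt{(1-p)/|\delta''|}$, which belongs to $\mathcal I$ by hypothesis. ∎

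## Appendix B: Proof of Claim 4

We drop the index $i$ and assume $F$ is not deterministic. Given $Y$, the input $D=(1+a)f-F$ has mean $af$ and lies in an interval of length $F_{\max}$.

Stationarity of $Y^2$ gives $0\le2f\,\mathbb E[aY]+K$. Hence $\eta\,\mathbb E[Y;Y\ge h^{7/8}]\le\eta h^{7/8}+K$, and so $\mathbb EY=\mathcal O(h^{7/8})$.

Let $z=4f\eta/F_{\max}^2$. When $Y<h^{7/8}$, Hoeffding's lemma [13] gives $\mathbb E[e^{-zD}\mid Y]\le e^{-zf\eta/2}$. Stationarity of $e^{-zY}$ then yields
$$\mathbb Ee^{-zY}\le e^{-zf\eta/2}\,\mathbb Ee^{-zY}+Ke^{-zh^{7/8}}.$$
Thus $\mathbb Ee^{-zY}\le K\eta^{-2}\exp(-4fh^{1/8}/F_{\max}^2)$. Loss occurs only when $Y<F_{\max}$, so the loss is at most $K\,\mathbb Ee^{-zY}$.

By stationarity, $f\,\mathbb Ea$ is minus the loss, so $\mathbb Ea\le0$. The variables $f_ia_i$ are independent and bounded in absolute value by $F_{\max}\eta$. Hoeffding's inequality and $m\ge h$ give
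$$\Pr(\bar a>h^{-9/8})\le\exp\Big(-\frac{mh^{-9/4}}{2F_{\max}^2\eta^2}\Big)\le\exp\Big(-\frac{h^{1/4}}{2F_{\max}^2}\Big).\qquad∎$$

## Appendix C: Proof of Claim 5

*Lower tail.* Put $\nu=hy_N$, which is of order $\sqrt h$. For $x<\omega h$, all main tiers are interrupted, and their contribution to $b(x)$ exceeds $d$. In addition, some interrupted guard tier has load at least $\Gamma/(2(x+\nu))$. Therefore
$$b(x)\ge\frac{(q+2)\sigma^2}{x+\nu}\qquad(0\le x<\omega h).$$

Let $g(x)=(x+\nu)^{-q}$ and $D=\xi+b(X)$. The variable $D$ is bounded, $\nu\to\infty$, and $\sup|b|\to0$. Since $g$ is decreasing, Taylor's theorem gives, for large $h$,
$$\mathbb E\big[g((X+D)^+)-g(X)\mid X\big]\le q(X+\nu)^{-q-2}\big[(q+1)\sigma^2-(X+\nu)b(X)\big].$$
For $X<\omega h$, the right side is at most $-q\sigma^2(X+\nu)^{-q-2}$. For $X\ge\omega h$, it is at most $Kh^{-q-2}$, because $b\ge-d$. The left side has mean zero, so $\mathbb E(X+\nu)^{-q-2}\le Kh^{-q-2}$. Markov's inequality gives $\Pr(X<hy)\le Ky^{q+2}$ for $y\ge y_N$.

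*Upper tail.* Stationarity of $X^3$ gives $0\le3\,\mathbb E[X^2b(X)]+K(\mathbb EX+1)$. For $x\ge hx_n$ we have $b(x)=-d$. For $0<x<hx_n$ we have $b(x)\le K/h+K/x$, and so $x^2b(x)\le Kh$. Since $hd$ is a positive constant, it follows that $\mathbb EX^2\le Kh^2+Kh\,\mathbb EX$. Hence $\mathbb EX^2\le Kh^2$.

Thus $X/h$ is uniformly integrable. By the lower tail bound, none of its limit laws has mass at $0$.

*The limit law.* For each $a>0$, the function $hb(hx)$ converges uniformly on $[a,\infty)$ to
$$\beta(x)=\beta_0(x)+\sum_{\ell\ge0}\frac{\Gamma}{y_\ell}\mathbf 1\{x<y_\ell\},\qquad\beta_0(x)=\sum_k\gamma_k\big(\mathbf 1\{x<x_k\}-p_k\big).$$
Let $\psi$ be smooth with compact support in $(0,\infty)$. Stationarity of $\int_0^{X/h}\psi$ and Taylor's theorem give
$$\mathbb E\Big[hb(X)\,\psi(X/h)+\frac{\sigma^2}{2}\psi'(X/h)\Big]\to0.\tag{16}$$

Let $H$ be any subsequential limit law. By (16), $|\int\psi'\,dH|\le K\sup|\psi|$ for all $\psi$ supported in a fixed compact interval. So the distributional derivative of the measure $dH$ is locally a finite measure, and $H$ has a density $H'$. In particular, $H$ has no atoms at the jumps of $\beta$.

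We may therefore pass to the limit in (16). This gives $\frac{\sigma^2}{2}H''=\beta H'$ in the sense of distributions, so
$$H'(x)\propto\exp\Big(\frac{2}{\sigma^2}\int_\omega^x\beta\Big).$$
The limit law is thus unique, and $X/h$ converges to it together with its mean.

*Bounds on $H$.* Let $P$ solve $P'=2J(P)/\sigma^2$ on the real line, with $P(\omega)=p_0$. Then $P$ is a distribution function, $P(x_k)=p_k$, and $(\log P')'=2\beta_0/\sigma^2$ almost everywhere.

We have $\beta\ge\beta_0$, with equality on $[\omega,\infty)$. So there is a constant $c$ such that $H'=cP'$ on $[\omega,\infty)$ and $H'\le cP'$ on $(0,\omega)$. Comparing total masses gives $1\le c\le1/(1-p_0)\le1/(1-\omega)$. The identity $1-H(x_k)=c(1-p_k)$ now proves the first two bounds in (15).

On $(0,\omega)$ we have $\beta(x)\ge\Gamma/(2x)$, so $H'(x)/x^q$ is nondecreasing there. Hence $H(y)\le H(\omega)(y/\omega)^{q+1}$ for $y\le\omega$. Since $H(\omega)\le p_0$, the third bound follows.

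Finally, by (12), the mean of $H$ is at most
$$\omega+c\int_\omega^\infty(1-P)\,dx=\omega+c\,\frac{\sigma^2}{2}\int_{p_0}^1\frac{1-p}{J(p)}\,dp\le\omega+\frac{1+\omega}{1-\omega}.\qquad∎$$

## References

[1] A. Bhimaraju, A. Chatterjee, and L. R. Varshney, "Dynamic resource allocation to minimize concave costs of shortfalls," arXiv:2312.00896, 2023.

[2] A. Bhimaraju, A. A. Zacharias, and A. Chatterjee, "Multi-channel resource allocation for smooth streaming: Non-convexity and bandits," *IEEE Trans. Commun.*, 2022.

[3] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

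[6] Vineeth B. S. and U. Mukherji, "On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue," arXiv:1311.0486, 2013.

[7] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[8] C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee, "Sequential fair allocation with replenishments: A little envy goes an exponentially long way," arXiv:2508.21753, 2025.

[9] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[10] H. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *Amer. Econ. Rev.*, vol. 77, 1987.

[11] S. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, 1996.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.

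[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
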